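# The Exact Regret Exponent of Antitonic Pricing in the Linear Valuation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the worst-case regret of the shape-constrained pricing policy of Bracale et al. (2025), optimized over its exploration schedule. The policy fits the market noise distribution by antitonic regression and posts the price that maximizes fitted revenue. For $\alpha$-Hölder noise, we show that the known regret exponent cannot be improved when $\alpha\ge 2/3$. Below $2/3$, the exponent stays equal to $7/9$ on a whole interval. If the exploration window is slightly wider than the noise support, this interval is $[2/5,2/3]$ and the exponent below it is $(1+\alpha)/(1+2\alpha)$, which improves the known bound for every $\alpha<2/3$. The rate $T^{7/9}$ persists when the noise has atoms away from its lower endpoint. The upper bounds come from a random walk analysis of the selected price, and the matching lower bounds from two explicit demand curves.

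## 1 Introduction

A seller who posts prices learns only whether each customer buys. In contextual dynamic pricing, this feedback must reveal both how valuations depend on product features and how they vary among customers. The standard model is
$$v_t=\theta_0^\top x_t+z_t, \tag{1}$$
where the features $x_t$ are observed, while $\theta_0$ and the distribution $F_0$ of $z_t$ are unknown.

Bracale et al. (2025) proposed a policy for this model that needs no bandwidth, grid or confidence radius. It estimates $\theta_0$ by least squares, estimates $S_0=1-F_0$ by antitonic regression, and maximizes the fitted revenue. For $\alpha$-Hölder $F_0$ they bound its regret by $\widetilde{\mathcal O}(T^{\nu(\alpha)})$, with $\nu(\alpha)$ as in Table 1, and ask whether the rate is sharp.

Their analysis charges the seller the uniform error of the fitted curve, which is $\widetilde{\mathcal O}(n^{-\alpha/(2\alpha+1)})$ after $n$ observations. Revenue, however, depends on the error at one data-dependent price. We find the worst-case order of that error.

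**Contribution.** We prove three results.

1. We obtain the exact regret exponent of the policy for every $\alpha\in(0,1]$ (Theorems 4.8 and 4.9, and Table 1). The lower bounds allow any schedule whose exploration length tends to infinity. We treat both the original exploration window and one widened by a fixed margin $\omega>0$.
2. We show that, except where nearly every customer buys, the antitonic price loses $\widetilde{\mathcal O}(n^{-2/7})$ on every non-increasing demand curve, continuous or not (Lemma 4.7). A staircase with about $n^{1/7}$ equally profitable steps attains this order.
3. We show that, with the wider window, an error $\epsilon$ in $\theta_0$ costs $\widetilde{\mathcal O}(\epsilon)$ rather than $\epsilon^\alpha$ (Proposition 4.3). No markdown or knowledge of $\epsilon$ is needed.

**Table 1.** Exponent of $T$ in the regret. The last two columns are exact.

| Range of $\alpha$ | Bracale et al. (2025), upper bound | This work, $\omega=0$ | This work, $\omega>0$ |
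|---|---|---|---|
| $(0,2/5]$ | $\frac{2}{2+\alpha}$ | $\frac{2}{2+\alpha}$ | $\frac{1+\alpha}{1+2\alpha}$ |
| $[2/5,1/2]$ | $\frac{2}{2+\alpha}$ | $\frac{2}{2+\alpha}$ | $\frac79$ |
| $[1/2,4/7]$ | $\frac{2\alpha+1}{3\alpha+1}$ | $\frac{2}{2+\alpha}$ | $\frac79$ |
| $[4/7,2/3]$ | $\frac{2\alpha+1}{3\alpha+1}$ | $\frac79$ | $\frac79$ |
| $[2/3,1]$ | $\frac{2\alpha+1}{3\alpha+1}$ | $\frac{2\alpha+1}{3\alpha+1}$ | $\frac{2\alpha+1}{3\alpha+1}$ |

### 1.1 Related Works

For model (1), Fan et al. (2021) use kernel estimators under smoothness assumptions. For Lipschitz $F_0$, Luo et al. (2022) obtain regret $\widetilde{\mathcal O}(T^{3/4})$, and Tullii et al. (2024) obtain $\widetilde{\mathcal O}(T^{2/3})$, matching the lower bound of Xu and Wang (2022). Xu and Wang (2026) reach $\widetilde{\mathcal O}(T^{2/3})$ for arbitrary bounded noise, using a grid, confidence bounds and a markdown calibrated to the error in $\theta_0$.

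The minimax exponent over all policies is therefore $2/3$ for every $\alpha\le1$. Our question is what the antitonic policy itself can achieve. We know of no earlier lower bound for its best schedule beyond these general ones, and no upper bound below that of Bracale et al. (2025).

Monotone estimators are known to spike at boundaries and discontinuities (Woodroofe and Sun, 1993; Anevski and Hössjer, 2002; Kulikov and Lopuhaä, 2006). Those results concern a given location, whereas a seller selects among many locations using the same data. Our proofs use the switch relation of Groeneboom (1985), time reversal for random walks (Feller, 1971, Chapter XII), and the local averaging argument of Mösching and Dümbgen (2020). Equal-revenue staircases appear in the lower bound of Kleinberg and Leighton (2003), where one better step is hidden. In our construction all steps are optimal, and the loss comes from pricing just past an edge.

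### 1.2 Notation

The dimension $d$ is fixed. Positive constants $c,C$ may change between occurrences. They depend only on $d$, $\omega$, the first episode length and the constants in the assumptions, and in lower bounds also on the context distribution. The notation $\widetilde{\mathcal O}$ hides logarithmic factors. Statements involving $n$ hold for all sufficiently large $n$. We write $\bar y_{(i,j]}$ for the average of $y_{i+1},\dots,y_j$.

## 2 Problem Setting

In round $t$ the seller sees $x_t\in\mathcal X\subset\mathbb R^d$, posts $p_t\in[0,B]$, and observes $y_t=\mathbf 1\{v_t\ge p_t\}$. Contexts are i.i.d. with first coordinate $1$. The noises are i.i.d., centered, and independent of the contexts. Their support has known endpoints $u_-<u_+$.

Put $S_0(u)=\mathbb P(z_t\ge u)$ and $F_0=1-S_0$. The expected revenue and its maximum are
$$r_x(p)=pS_0(p-\theta_0^\top x),\qquad r_x^*=\max_{p\in[0,B]}r_x(p).$$
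The regret is $R(T)=\mathbb E\sum_{t\le T}\big(r^*_{x_t}-r_{x_t}(p_t)\big)$.

## 3 The Antitonic Policy

Episode $k$ has length $\tau_k=\tau_12^{k-1}$. An *exploration schedule* is a deterministic sequence of integers $n_k\le\tau_k/2$ with $n_k\to\infty$. Fix $\omega\ge0$ and let $\mathcal W=(u_--\omega,u_++\omega)$. With $n=n_k$, the episode has three phases.

**Estimation of $\theta_0$.** For $n$ rounds, post uniform prices on $[0,B]$. Let $\widehat\theta$ be the least squares coefficient of $By_t$ on $x_t$.

**Estimation of $S_0$.** For $n$ more rounds, draw $w_t$ uniformly from $\mathcal W$ and post $w_t+\widehat\theta^\top x_t$, clipped to $[0,B]$. Under Assumption 4.1 below, clipping does not affect $y_t$. Relabel these data so that $w_1<\dots<w_n$, and let $\widehat s_1\ge\dots\ge\widehat s_n$ be the antitonic least squares fit to $y_1,\dots,y_n$.

Set $\widehat S=\widehat s_j$ on $(w_{j-1},w_j]$, with $\widehat S=\widehat s_1$ up to $w_1$ and $\widehat S=0$ beyond $w_n$. We take the left-continuous version so that the maximum below is attained.

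**Exploitation.** In the remaining rounds, post
$$\widehat p(x_t)\in\operatorname*{argmax}_{p\in[0,B]}\ p\,\widehat S(p-\widehat\theta^\top x_t).$$

Algorithm 1 of Bracale et al. (2025), with $p_{\min}=0$, is the case $\omega=0$ and $n_k\asymp\tau_k^{\nu(\alpha)}$. We denote the expected regret of one exploitation round by
$$\mathcal L_n=\mathbb E\big[r_x^*-r_x(\widehat p(x))\big].$$

## 4 Regret Analysis

We treat the two estimators in turn, then derive the regret bounds. The proofs of Lemma 4.7 and Proposition 4.11 are in the Appendix.

### 4.1 Estimation of $\theta_0$

**Assumption 4.1.** We have $\|x\|_2\le R_{\mathcal X}$ on $\mathcal X$ and $\mathbb E x_tx_t^\top\succcurlyeq c_{\min}I$ with $c_{\min}>0$. For some $b>0$, $\theta_0^\top x+u\in[b,B-b]$ for all $x\in\mathcal X$ and $u\in[u_-,u_+]$.

Write $\Delta(x)=(\widehat\theta-\theta_0)^\top x$.

**Lemma 4.2** (Fan et al., 2021, Lemma 4.1). *Under Assumption 4.1, with probability at least $1-C/n$,*
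$$\sup_{x\in\mathcal X}|\Delta(x)|\le\epsilon_n:=C\sqrt{\log n/n}.$$

As Bracale et al. (2025) observe, given $\widehat\theta$ the second phase samples the pooled curve
$$\bar S(u)=\mathbb E_{x'}S_0(u+\Delta(x')),$$
where $x'$ is an independent context. Let $\bar r_x(p)=p\bar S(p-\widehat\theta^\top x)$ and $\bar r_x^*=\sup_{p\ge0}\bar r_x(p)$. The curves $\bar r_x$ and $r_x$ can be far apart in uniform norm. Nevertheless, good prices for the first are, on average, good for the second.

**Proposition 4.3.** *Let $F_0$ be arbitrary, and fix $\widehat\theta$ with $|\Delta|\le\epsilon$ on $\mathcal X$. Suppose a random price rule, independent of the next context, satisfies $\mathbb E[\bar r_x^*-\bar r_x(\widehat p(x))]\le\eta$ for each fixed $x$. If $0<\eta':=\eta+2\epsilon\le B$, then, averaging also over $x$,*
$$\mathbb E[r_x^*-r_x(\widehat p(x))]\le\eta'\big(1+\log(B/\eta')\big).$$

*Proof.* For $|t|\le\epsilon$ we have $S_0(u+t)\le\bar S(u-2\epsilon)$. Hence
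$$pS_0(p-\widehat\theta^\top x+t)\le\bar r_x^*+2\epsilon\quad\text{for all }p\ge0,$$
and in particular $r_x^*\le\bar r_x^*+2\epsilon$. The function
$$\phi_x(t)=\bar r_x^*+2\epsilon-\mathbb E\big[\widehat p(x)S_0(\widehat p(x)-\widehat\theta^\top x+t)\big]$$
is thus non-negative and non-decreasing on $[-\epsilon,\epsilon]$. The loss at $x$ is at most $\phi_x(\Delta(x))$, while $\mathbb E_{x'}\phi_x(\Delta(x'))\le\eta'$.

It follows that the loss at $x$ is at most $\eta'/Q(x)$, where $Q(x)=\mathbb P_{x'}(\Delta(x')\ge\Delta(x))$. Since $\mathbb P(Q(x)\le u)\le u$, the average loss is at most $\int_0^1\min\{B,\eta'/u\}\,du$. ∎

### 4.2 Pricing via antitonic regression

We use either of two conditions, with $\alpha\in(0,1]$ and $C_1\ge1$.

**Assumption 4.4.** $|S_0(u)-S_0(u')|\le C_1|u-u'|^\alpha$ for all $u,u'$.

**Assumption 4.5.** $F_0(u+h)\le C_1\big(F_0(u)+h^\alpha\big)$ for all $u$ and all $h>0$.

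The second condition is weaker. It holds for some $C_1$ whenever $F_0$ is $\alpha$-Hölder on a half-line $(-\infty,u_0]$ with $F_0(u_0)>0$. Arbitrary atoms above $u_0$ are then allowed.

After conditioning on $\widehat\theta$, the design and the context, the data take the following form. A *regular sequence* consists of prices $p_j$ and labels $y_j$, indexed by all integers $j\le n$, such that:

- **(R1)** The $p_j$ are strictly increasing, and $c(j-i)/n\le p_j-p_i\le C(j-i)/n$ whenever $j-i\ge\log^2n$.
- **(R2)** The $y_j$ are independent Bernoulli variables with non-increasing means $s_j$, and $s_j=1$ for $j\le0$.
- **(R3)** Some $j$ has $s_j=1$ and $p_j\ge b/2$. Moreover, $s_j=0$ whenever $p_j\ge B$.

The indices $j\le0$ are fictitious sales. They do not alter the fit at $j\ge1$, which is given by the max-min formula (Robertson et al., 1988):
$$\widehat s_j=\max_{l\ge j}\min_{i<j}\bar y_{(i,l]}=\max_{l\ge j}A_l,\qquad A_l:=\min_{i<l}\bar y_{(i,l]}. \tag{2}$$
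To see the second equality, note that each side is at least $a$ exactly when the walk with increments $y_l-a$ attains its maximum at an index $\ge j$.

By (2), $p_j\widehat s_j$ and $p_jA_j$ have the same maximum $\widehat\rho\ge b/2$ and the same maximizers. Let $J$ be any maximizer, and put $\rho^*=\max_jp_js_j$.

**Theorem 4.6.** *Consider a regular sequence, and let $\zeta\ge0$.*

*(a) If $1-s_j\le C_1\big(1-s_i+(p_j-p_i)^\alpha\big)+\zeta$ for all $i<j$, then*
$$\mathbb E(\rho^*-p_Js_J)\le C\zeta+\widetilde{\mathcal O}\big(n^{-2/7}+n^{-\alpha/(1+\alpha)}\big).$$

*(b) If $s_i-s_j\le C_1(p_j-p_i)^\alpha+\zeta$ for all $i<j$, then*
$$\mathbb E(\rho^*-p_Js_J)\le C\zeta+\widetilde{\mathcal O}\big(n^{-\alpha/(2\alpha+1)}\big).$$

Part (b) is the rate used by Bracale et al. (2025). Part (a) is new.

*Proof.* Let $j^*$ attain $\rho^*$ and take $t=\lceil n^{2/3}\rceil$. By Hoeffding's inequality, with probability at least $1-n^{-2}$, every $\bar y_{(i,j^*]}$ with $i<j^*-t$ is at least $s_{j^*}-n^{-1/3}\log n$. By (2), so is $\widehat s_{j^*-t}$. Therefore
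$$\mathbb P\big(\widehat\rho\ge\rho^*-Cn^{-1/3}\log n\big)\ge1-n^{-2}. \tag{3}$$
Let $\rho$ be the smallest number with $\mathbb P(\widehat\rho\le\rho)\ge1/n$. Then
$$\mathbb P(\widehat\rho<\rho)\le 1/n,\qquad \rho\ge\max\{b/2,\ \rho^*-Cn^{-1/3}\log n\}. \tag{4}$$
For indices with $\rho\le p_j<B$, define
$$a_j=\rho/p_j,\qquad \ell_j=(a_j-s_j)_+,\qquad\mathcal E_j=\{A_j\ge a_j\}.$$
Maxima involving these quantities range over such indices. At most $n$ of them have $\ell_j>0$. When $\widehat\rho\ge\rho$, the event $\mathcal E_J$ occurs, so
$$\mathbb E(\rho^*-p_Js_J)\le Cn^{-1/3}\log n+B\,\mathbb E\max_j\ell_j\mathbf 1_{\mathcal E_j}. \tag{5}$$
The main estimate requires no smoothness.

**Lemma 4.7.** *For every regular sequence,*
$$\mathbb E\max_j\ \min\{\ell_j,1-a_j\}\mathbf 1_{\mathcal E_j}\le Cn^{-2/7}\log^{15}n.$$

For (a), the lemma handles all indices with $\ell_j\le4C_1(1-a_j)$. Consider any other index with $\ell_j\ge4\zeta+n^{-\alpha/(1+\alpha)}\log^2n$, and take $t=\lceil n^{\alpha/(1+\alpha)}\rceil$. Since $1-s_j\ge\ell_j$, the hypothesis and (R1) give
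$$1-s_{j-t}\ge\ell_j/(2C_1)\ge2(1-a_j).$$
On $\mathcal E_j$, the number of zeros in $(j-t,j]$ is then at most half its mean. Chernoff's bound gives $\mathbb P(\mathcal E_j)\le e^{-t\ell_j/(16C_1)}\le n^{-3}$. A union bound in (5) proves (a).

For (b), take $t=\lceil n^{2\alpha/(2\alpha+1)}\rceil$. If $\ell_j\ge4\zeta+n^{-\alpha/(2\alpha+1)}\log n$, then $s_{j-t}\le a_j-\ell_j/2$. Hence $\mathbb P(\mathcal E_j)\le e^{-t\ell_j^2/2}\le n^{-3}$, and (5) again concludes. ∎

### 4.3 Regret Upper Bound

Define $\beta$ in three cases.

| Case | Noise | Window | $\beta$ |
|---|---|---|---|
| I | Assumption 4.4 | $\omega=0$ | $\min\{\frac\alpha2,\ \max\{\frac27,\frac{\alpha}{2\alpha+1}\}\}$ |
| II | Assumption 4.4 | $\omega>0$ | $\min\{\frac{\alpha}{1+\alpha},\ \max\{\frac27,\frac{\alpha}{2\alpha+1}\}\}$ |
| III | Assumption 4.5 | $\omega>0$ | $\min\{\frac{\alpha}{1+\alpha},\ \frac27\}$ |

Table 1 lists $1/(1+\beta)$ for Cases I and II. In Case III this exponent is $7/9$ for all $\alpha\ge2/5$.

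**Theorem 4.8.** *Under Assumption 4.1, in each case $\mathcal L_n=\widetilde{\mathcal O}(n^{-\beta})$. With $n_k\asymp\tau_k^{1/(1+\beta)}$,*
$$R(T)=\widetilde{\mathcal O}\big(T^{1/(1+\beta)}\big).$$

*Proof.* Put $w_j=\inf\mathcal W+j|\mathcal W|/n$ for $j\le0$, and $w_{n+1}=\sup\mathcal W$. Note that $c\le|\mathcal W|\le C$. By binomial tail bounds, with probability at least $1-1/n$ the points $(w_j)_{j\le n+1}$ have the spacing in (R1). Let $\mathcal G$ be the intersection of this event with that of Lemma 4.2. Its complement contributes $\mathcal O(1/n)$ to $\mathcal L_n$.

Condition on $\widehat\theta$ and a design in $\mathcal G$, and fix $x$. Set $p_j=\widehat\theta^\top x+w_j$, with $s_j=\bar S(w_j)$ for $j\ge1$ and $s_j=1$ otherwise. We have $s_j=1$ when $p_j\le b-2\epsilon_n$, and $s_j=0$ when $p_j\ge B$. The sequence is therefore regular.

Assumptions 4.4 and 4.5 pass from $S_0$ to $\bar S$ by averaging. So Theorem 4.6(a) applies in all cases, and (b) in Cases I and II, with
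$$\zeta=C_1\big(1-\bar S(w_0)\big)\le C_1F_0(w_0+\epsilon_n).$$
This is $0$ if $\omega>0$, and at most $C\epsilon_n^\alpha$ if $\omega=0$.

It remains to compare the sequence with the policy. If $y_1=1$, no fictitious index is a maximizer, and $\widehat p(x)=p_J$ for a maximizer $J\ge1$. The exception has probability at most $\zeta+C(\log^2n/n)^\alpha$.

Also, $\bar r_x^*\le\rho^*+C\log^2n/n$. Indeed, a price up to $p_{n+1}$ can be rounded down to some $p_j$ with $j\le n$. A higher price has pooled revenue at most $BS_0(w_{n+1}-\epsilon_n)=o(1)$.

Thus the expected pooled loss is $\widetilde{\mathcal O}(n^{-\beta})$, uniformly in $x$. Proposition 4.3 gives the bound on $\mathcal L_n$. Episode $k$ has regret at most $2Bn_k+\tau_k\mathcal L_{n_k}$, and summing over episodes finishes the proof. ∎

### 4.4 Regret Lower Bound

**Theorem 4.9.** *Let $b\le1$, $B-b\ge4$ and $C_1\ge4$. Fix any finitely supported context distribution allowed by Assumption 4.1, for example $x_t\equiv1$ when $d=1$. In each case and for every large $n$, some admissible instance has*
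$$\mathcal L_n\ge c\,n^{-\beta}/\log^2n.$$
*For every exploration schedule and every large $T$, some admissible instance has*
$$R(T)\ge c\,T^{1/(1+\beta)}/\log^2T.$$

We specify an instance by its demand curve $G(p)=\mathbb P(v_t\ge p)$, taking $\theta_0=(\mathbb Ev_t,0,\dots,0)$. In the notation of the preceding proof, for $j\ge1$ and on $\mathcal G$,
$$s_j=\mathbb E_{x'}G\big(p_j+\Delta(x')-\Delta(x)\big)\in\big[G(p_j+2\epsilon_n),\,G(p_j-2\epsilon_n)\big]. \tag{6}$$

The first example places the optimal price at the lowest valuation.

**Proposition 4.10.** *Let $G(1+t)=1-(2t)^\alpha$ for $0\le t\le1/2$. This instance satisfies Assumptions 4.4 and 4.5. It has $\mathcal L_n\ge cn^{-\alpha/2}$ if $\omega=0$, and $\mathcal L_n\ge cn^{-\alpha/(1+\alpha)}$ if $\omega>0$.*

*Proof.* The Hölder constant is at most $2$. The optimal revenue is $1$, and every price at least $1+t$ loses at least $t^\alpha/2$, for $t\le1/2$.

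Suppose $\omega=0$. With probability tending to one, $\mathcal G$ holds and the second phase contains a sale. Then $\widehat p(x)\ge p_1\ge1+\Delta(x)$. For each $x$ in the support, $\sqrt n\Delta(x)$ has a non-degenerate centered normal limit. Hence $\Delta(x)\ge n^{-1/2}$ with probability at least $c$, which proves the first bound.

Suppose $\omega>0$, and put $h=n^{-1/(1+\alpha)}$. Condition on $\widehat\theta$ as in Lemma 4.2, and consider a context $x$ maximizing $\Delta$ over the support. It occurs with probability at least $c$, and the equality in (6) gives $s_j\ge G(p_j)$.

Each observation is therefore a non-sale with $\widehat\theta^\top x+w\le1+2h$ with probability at most $Ch^{1+\alpha}=C/n$. With probability at least $c$, there is no such observation. With probability tending to one, some $p_j$ lies in $[1+h,1+2h]$. When both happen, $\widehat p(x)\ge\widehat\rho\ge1+h$, and the loss is at least $h^\alpha/2$. ∎

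The second example is a staircase. For $\gamma\in[2/3,1]$ put
$$h=n^{-1/(2\gamma+1)},\qquad\ell=h^\gamma,\qquad K=\Big\lceil\frac{\ell}{h\log^2n}\Big\rceil.$$
Its edges are $\xi_k=2+k/K$ and its levels are $\mu_k=3/(2\xi_k)$, for $1\le k\le K$. With $\xi_{K+1}=4$ and $\mu_{K+1}=0$, define
$$G(p)=\begin{cases}\max\{2-p,\ \mu_1\},&1\le p\le\xi_1,\\ \max\{\mu_k-(p-\xi_k)^\gamma,\ \mu_{k+1}\},&\xi_k\le p\le\xi_{k+1}.\end{cases} \tag{7}$$

**Proposition 4.11.** *The instance (7) satisfies Assumption 4.4 for every $\alpha\le\gamma$ and Assumption 4.5 for every $\alpha\le1$, with $C_1=4$. For each fixed $\omega\ge0$,*
$$\mathcal L_n\ge c\,n^{-\gamma/(2\gamma+1)}/\log^2n.$$

*Proof of Theorem 4.9.* Take $\gamma=\max\{\alpha,2/3\}$ in Cases I and II, and $\gamma=2/3$ in Case III. The worse of the two examples gives the first claim.

The last episode completed by time $T$ has length $\tau\ge T/4$. Let $n$ be its exploration parameter, and choose the hard instance for this $n$. A uniform price loses at least $c$ in expectation, so
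$$R(T)\ge cn+c(\tau-2n)n^{-\beta}/\log^2n.$$
If $n\ge\tau^{1/(1+\beta)}$, the first term suffices. Otherwise the second does. ∎

**Remark 4.12 (Where $2/7$ comes from).** In (7), demand falls by $\ell=(nh)^{-1/2}$ within distance $h$ of an edge. The proof shows that a step produces an overshoot of this size with probability at least $ch/\ell$, provided it contains slightly more than $h^{-2}$ observations. About $\ell/h$ steps make an overshoot likely, and there is room for about $nh^2$. These counts meet at $h=n^{-3/7}$, where $\ell=n^{-2/7}$. Lemma 4.7 shows that shorter steps and steeper drops do not increase this order.

**Remark 4.13 (The loss comes from the plug-in step).** Let $\omega>0$ and let $F_0$ be arbitrary. Borrowing the markdown idea used by Xu and Wang (2026), post $\widehat p(x)-n^{-1/3}\log n$. With $t=\lceil n^{2/3}\rceil$, Hoeffding's inequality gives $A_j\le s_{j-t}+n^{-1/3}\log n$ for all $j$, with probability at least $1-n^{-2}$. The new price is below $p_{J-t}-2\epsilon_n$, so it sells with probability at least $s_{J-t}$. By (3), its loss is $\widetilde{\mathcal O}(n^{-1/3})$. For general distributions this is the best order available from $n$ pricing queries (Paes Leme et al., 2023). Theorem 4.9 shows that the unmodified price misses it by a power of $n$ for every $\alpha<1$.

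## 5 Conclusions

For the original window, the exponent of Bracale et al. (2025) is the best available to their policy exactly when $\alpha\notin(1/2,2/3)$. With any fixed margin, it is the best available exactly when $\alpha\ge2/3$. In that version, roughness away from the lowest valuation cannot raise the exponent above $7/9$.

We have not determined the logarithmic factors or the dependence on $d$. As is usual for worst-case bounds, the staircase depends on the horizon. It remains open whether one fixed demand curve can force a loss of $n^{-2/7-o(1)}$ at all sample sizes while being Lipschitz near its lowest valuation.

## A Missing Proofs

### A.1 Four lemmas on random walks

Let the labels satisfy (R2). For a level $a\in(0,1)$, put
$$D_j(a)=\max_{i\le j}\sum_{i<l\le j}(a-y_l),\qquad\pi_j(a)=\mathbb P(D_j(a)=0).$$
Thus $D_j(a)$ is the distance of the walk with increments $y_l-a$ below its running maximum. We call $j$ a *record at level $a$* if $D_j(a)=0$, which is equivalent to $A_j\ge a$.

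This event is increasing in the labels. Comparing $(y_j,y_{j-1},\dots)$ with $(y_{j-1},y_{j-2},\dots)$ coordinate by coordinate shows that
$$\pi_j(a)\text{ is non-increasing in }j. \tag{8}$$
Throughout, $a_0=b/(4B)$ and $q=1-a$.

**Lemma A.1.** *Let $X_1,X_2,\dots$ be i.i.d. with mean at most $\mu\ge0$ and variance at most $V$. For every integer $t\ge1$,*
$$\mathbb E[(X_1)_+]\ \mathbb P(X_1+\dots+X_k\ge0\text{ for all }k<t)\le\mu+2\sqrt{V/t}.$$

*Proof.* By time reversal, at each time $0\le k<t$ the walk is at its running maximum with at least the displayed probability. When it is, the next step raises the maximum by $(X_{k+1})_+$. By Doob's inequality, the expected maximum at time $t$ is at most $t\mu+2\sqrt{Vt}$. ∎

The next lemma bounds the chance of a record where demand is well below the level.

**Lemma A.2.** *Let $a\ge a_0$, $n^{-1/3}\le\ell\le a_0^2q/3$ and $s_i>a-\ell$. Then*
$$\mathbb P(\text{some record }j\text{ at level }a\text{ has }s_j\le a-\ell)\le\frac{Cq\,\pi_i(a)\log n}{\ell}+n^{-3}.$$

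*Proof.* Let $m\ge i$ be the last index with $s_m>a-\ell$. Raise all later means to $a-\ell$ and continue the sequence forever with that mean. This preserves monotonicity and can only increase the probability. The new walk tends to $-\infty$, so it has a last record.

An increment $X$ after $m$ has $\mathbb EX=-\ell$, $\mathbb EX^2\ge a_0^2q$ and $X\le q$. Put $\lambda=3\ell/(a_0^2q)\le1$. Since $e^u\ge1+u+u^2/3$ on $[-1,1]$, we have $\mathbb Ee^{\lambda X}\ge1$. Optional stopping shows that a fresh walk becomes positive with probability at least $e^{-\lambda q}$. A record after $m$ is therefore the last one with conditional probability at most $\lambda q\le C\ell$.

The probability of any record after $m$ is thus at most $C\ell\sum_{t\ge1}\pi_{m+t}(a)$. By (8) and Chernoff's bound,
$$\pi_{m+t}(a)\le\min\{\pi_i(a),e^{-t\ell^2/(4q)}\}.$$
Splitting the sum at $t=20q\ell^{-2}\log n$ gives the result. ∎

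A record is either unlikely, or its probability is insensitive to a small change of level.

**Lemma A.3.** *Let $a\ge a_0$, $n^{-1/2}\le\sigma\le q/\log^3n$ and $s_i\ge\max\{a_0,1-2q\}$. Put $L=\lceil q/(\sigma^2\log n)\rceil$.*

*(a) If $s_{i-L}\le a+\sigma\log^2n$, then $q\,\pi_i(a-\sigma)\le C\sigma\log^2n$.*

*(b) Otherwise, $\pi_i(a-\sigma)\le C\pi_i(a+\sigma)+Cn^{-3}$.*

*Proof.* (a) Raise the means in $(i-L,i]$ to $a+\sigma\log^2n<1$. Apply Lemma A.1 to the increments $y_l-(a-\sigma)$, read backwards from $i$. Their variance is at most $q$, and their positive part has mean at least $a_0q$. Finally, $\sqrt{q/L}\le\sigma\sqrt{\log n}$.

(b) Let $\mathcal A$ be the event that, for every $t\le2L$, the interval $(i-t,i]$ contains at most $(q-\sigma)t+1$ zeros. We pass from level $a-\sigma$ to level $a+\sigma$ in four steps.

*Removing zeros.* Put $\eta=2\sigma/q$. Independently change each zero in $(i-2L,i]$ to a one with probability $2\eta$, and let $\mathbb Q$ be the resulting law. Reading backwards, let $Z_k$ count the changes among the first $k$ zeros. Then $e^{\eta k-Z_k}$ is a supermartingale, because $e^\eta\big(1-2\eta(1-e^{-1})\big)\le1$.

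So, given the original labels, $Z_k\ge\eta k-1$ for all $k$ with probability at least $1-e^{-1}$. If $i$ is a record at level $a-\sigma$, each $(i-t,i]$ originally contains at most $(q+\sigma)t$ zeros. As $(1-\eta)(q+\sigma)\le q-\sigma$,
$$(1-e^{-1})\pi_i(a-\sigma)\le\mathbb Q(\mathcal A).$$

*Returning to the original law.* The likelihood ratio $\Lambda=d\mathbb Q/d\mathbb P$ is a product of $2L$ independent factors. Factor $l$ equals $1-2\eta$ if $y_l=0$, and $1+2\eta(1-s_l)/s_l$ otherwise. It has mean $1$, lies within $C\eta$ of $1$, and has variance at most $C\eta^2q$.

With $\lambda=\log n$ we have $\lambda\eta\to0$. Taylor's formula gives $(\mathbb E\Lambda^\lambda)^{1/\lambda}\le\exp(CL\lambda\eta^2q)\le C$. By Hölder's inequality,
$$\mathbb Q(\mathcal A)\le C\,\mathbb P(\mathcal A)^{1-1/\log n}\le C\big(\mathbb P(\mathcal A)+n^{-3}\big).$$

*The distant past.* Each label up to $i-L$ is zero with probability at most $q-\sigma\log^2n$. By Bernstein's inequality, the probability that some interval $(i-L-t,i-L]$ with $t\ge L$ has more than $(q-\sigma)t$ zeros is at most
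$$\sum_{t\ge L}\exp(-ct\sigma^2\log^4n/q)\le n^{-3}.$$
Hence $\mathbb P(\mathcal A)\le\mathbb P(D_i(a+\sigma)\le1)+n^{-3}$.

*Removing the slack.* Replace the labels after $i$ by $k=\lceil1/(q-\sigma)\rceil$ labels of mean $s_i$. They are all ones with probability $s_i^k\ge c$, since $\log(1/s_i)\le2q/a_0$. If they are, and $D_i(a+\sigma)\le1$, then $i+k$ is a record. Applying (8) to the modified sequence gives
$$c\,\mathbb P(D_i(a+\sigma)\le1)\le\pi_i(a+\sigma).$$
The four inequalities prove (b). ∎

**Lemma A.4.** *Let $N\ge1$ be an integer, and suppose $a_0\le s_j\le a+N^{-1/2}$ for $i-N<j\le i$. If $H$ is the event that $[i-N,i]$ contains a record at level $a$, then*
$$q\,\pi_i(a)\le CN^{-1/2}\,\mathbb P(H).$$

*Proof.* Let $M$ be the increase of the running maximum between times $i-N$ and $i$. A record followed by a sale adds $q$ to it, so (8) gives $\mathbb EM\ge Na_0q\,\pi_i(a)$.

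Outside $H$ we have $M=0$. At the first record in the interval, the increase so far is at most $1$. By the drift bound and Doob's inequality, the conditional expectation of the remaining increase is at most $2\sqrt N$. Thus $\mathbb EM\le3\sqrt N\,\mathbb P(H)$. ∎

### A.2 Proof of Lemma 4.7

Set
$$\delta=n^{-2/7},\quad N=\lceil\delta^{-2}\rceil,\quad N_1=\lceil N\log^2n\rceil,\quad\sigma=n^{-3/7}\log^3n.$$
By (4), $a_j\ge2a_0$. Let $O_j=\min\{\ell_j,a_0^2(1-a_j)/3\}$. It suffices to bound $\mathbb E\max_jO_j\mathbf 1_{\mathcal E_j}$.

**Step 1: clusters.** Call $j$ *dangerous* if $O_j\ge4\delta$ and $\mathbb P(\mathcal E_j)\ge n^{-3}$. This is a deterministic property. The other indices contribute at most $4\delta+n^{-2}$.

Let $m_1$ be the first dangerous index, and $m_{k+1}$ the first dangerous index with $a_{m_{k+1}}\le a_{m_k}-\delta$. Cluster $k$ consists of the dangerous indices in $[m_k,m_{k+1})$, with the last cluster running to the end. Put $i_k=m_k-N_1$ and $q_k=1-a_{m_k}\ge4\delta$. By (R1),
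$$m_{k+1}-m_k\ge cn\delta\ge3N_1. \tag{9}$$

If $j$ is in cluster $k$, all means on $[m_k,j]$ are at most $a_{m_k}-4\delta\le a_j-3\delta$. Hoeffding's inequality and $\mathbb P(\mathcal E_j)\ge n^{-3}$ then force $j-m_k\le N_1$. By (R1),
$$|\rho/p_j-a_{m_k}|<\sigma\quad\text{whenever }|j-m_k|\le2N_1. \tag{10}$$
We also have
$$s_{i_k}\ge a_{m_k}-\delta/4, \tag{11}$$
since otherwise $\mathbb P(\mathcal E_{m_k})\le e^{-N_1\delta^2/8}<n^{-3}$.

**Step 2: the contribution of one cluster.** Let $\ell\ge4\delta$, and suppose $j$ in cluster $k$ has $O_j\ge\ell$. Then
$$s_j\le(a_{m_k}-\sigma)-\ell/2,\qquad\ell\le a_0^2(q_k+\sigma)/3.$$
By (10), $\mathcal E_j$ makes $j$ a record at level $a_{m_k}-\sigma$. In view of (11), Lemma A.2 applies at that level, with gap $\ell/2$ and index $i_k$. Writing $g_k=q_k\pi_{i_k}(a_{m_k}-\sigma)$, we obtain
$$\mathbb P\Big(\max_{j\text{ in cluster }k}O_j\mathbf 1_{\mathcal E_j}\ge\ell\Big)\le\frac{Cg_k\log n}{\ell}+n^{-3}.$$
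This maximum is either $0$ or in $[4\delta,1]$. Integrating in $\ell$ and summing over the at most $n$ clusters gives
$$\mathbb E\max_jO_j\mathbf 1_{\mathcal E_j}\le C\delta+C\log^2n\sum_kg_k. \tag{12}$$

By (11), Lemma A.3 applies with $a=a_{m_k}$, $i=i_k$ and $L_k=\lceil q_k/(\sigma^2\log n)\rceil$. Call cluster $k$ *flat* if case (a) holds, and *steep* otherwise.

**Step 3: there are few flat clusters.** For $k\ge2$, (11) gives
$$s_{i_{k-1}}\ge a_{m_k}+3\delta/4>a_{m_k}+\sigma\log^2n. \tag{13}$$
If cluster $k$ is flat, it follows that $m_k-m_{k-1}>L_k$. By (R1), $q_k-q_{k-1}\ge cL_k/n$, and so
$$\log\frac{q_k}{q_{k-1}}\ge\frac{q_k-q_{k-1}}{q_k}\ge\frac{c}{n\sigma^2\log n}.$$
The $q_k$ increase within $[4\delta,1]$. Hence there are at most $Cn\sigma^2\log^2n$ flat clusters, and Lemma A.3(a) gives
$$\sum_{k\text{ flat}}g_k\le Cn\sigma^3\log^4n=C\delta\log^{13}n. \tag{14}$$

**Step 4: steep clusters.** Let $H_k$ be the event that $[i_k-N,i_k]$ contains a record at level $a_k^+:=a_{m_k}+\sigma$. On this interval, (4), (10) and (11) give
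$$a_0\le s_j\le\rho^*/p_j\le a_k^++Cn^{-1/3}\log n\le a_k^++N^{-1/2}.$$
Lemmas A.3(b) and A.4 therefore show that, for steep $k$,
$$g_k\le C\delta\,\mathbb P(H_k)+Cn^{-3}. \tag{15}$$
By (10), each $H_k$ implies $\widehat\rho>\rho$. The choice of $\rho$ thus guarantees
$$\mathbb P(\text{no }H_k\text{ occurs})\ge1/n. \tag{16}$$

To use (16), we localize these events. Put $H_1'=H_1$. For $k\ge2$, let $H_k'$ be the event that some $j\in[i_k-N,i_k]$ satisfies
$$\sum_{i<l\le j}(y_l-a_k^+)\ge0\quad\text{for all }i\in[i_{k-1}-N_1,\,j].$$
Then $H_k\subset H_k'$. On $H_k'\setminus H_k$, we have $\sum_{i<l\le i_{k-1}}(y_l-a_k^+)<0$ for some $i<i_{k-1}-N_1$. By (13), these increments have means at least $\delta/2$. Therefore
$$\mathbb P(H_k'\setminus H_k)\le\sum_{t\ge N_1}e^{-t\delta^2/2}\le n^{-3}.$$

For $k\ge2$, $H_k'$ depends only on the labels in $(i_{k-1}-N_1,i_k]$, and $H_1'$ depends only on those up to $i_1$. By (9), the events $H_k'$ with $k$ of a given parity are independent. For each parity, (16) yields
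$$\exp\Big(-\sum_k\mathbb P(H_k')\Big)\ge\prod_k\big(1-\mathbb P(H_k')\big)\ge\frac1n-\frac1{n^2}\ge\frac1{2n}.$$
So $\sum_k\mathbb P(H_k)\le2\log(2n)$. By (15), the steep clusters contribute at most $C\delta\log n$ to $\sum_kg_k$. Together with (12) and (14), this proves the lemma. ∎

### A.3 Proof of Proposition 4.11

**Step 1: the curve.** For $k<K$ we have $\mu_k-\mu_{k+1}\le3/(8K)$. Consequently $G=\mu_k$ on $[\xi_k-1/(2K),\xi_k]$ for every $1\le k\le K$.

On each piece of (7), $G$ falls by at most $t^\gamma$ over a distance $t\le1$. Over a whole piece it falls by at most half the length of the piece. An interval contains at most two partial pieces, so $G$ is $\gamma$-Hölder with constant $3$. As $0\le G\le1$, the same holds for each $\alpha\le\gamma$.

Since $\min\{1-G,1/4\}$ is $1$-Lipschitz, we also have $F_0(u+t)\le4(F_0(u)+t)$. This gives Assumption 4.5.

Each edge earns $3/2$. Prices up to the end of the initial linear descent earn at most $1$. On the flat part before $\xi_k$, price $p$ earns at most $3/2-(\xi_k-p)/2$. On the descent after $\xi_k$,
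$$(\xi_k+t)(\mu_k-t^\gamma)\le3/2-t^\gamma.$$
Thus $r_x^*=3/2$, and
$$\text{every price losing less than }\ell\text{ lies in }\bigcup_{k=1}^K(\xi_k-2\ell,\ \xi_k+h). \tag{17}$$

The parameters satisfy
$$nh=\ell^{-2},\qquad h\le\ell,\qquad\epsilon_n=o(h),\qquad K\ell\to0,\qquad nh^2/K\ge\tfrac12\log^2n. \tag{18}$$
The last relation uses $nh^2\ge n^{1/7}$ and $nh^3/\ell=h^{2-3\gamma}\ge1$, both of which follow from $\gamma\ge2/3$.

**Step 2: local events.** Fix $x$, and condition on $\widehat\theta$ and a design in $\mathcal G$. For step $k$, use the level
$$a^{(k)}=\frac{3}{2(\xi_k+h)},\qquad\text{so that}\qquad h/8\le\mu_k-a^{(k)}\le h.$$
Let $I_k^0,I_k^1,I_k^2$ be the sets of indices whose prices lie, respectively, in
$$(\xi_k-3h,\xi_k-h],\qquad(\xi_k-h,\xi_k+h],\qquad(\xi_k+h,\xi_k+3h].$$
Each has between $c\ell^{-2}$ and $C\ell^{-2}$ elements. By (6), their means lie in $[\mu_k-4\ell,\mu_k]$.

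Let $o_k$ be the last index with price at most $\xi_k-1/(4K)$, and put $j_k=\min I_k^0-1$. Then $j_k-o_k\ge cn/K$, and $s_j=\mu_k$ for $o_k<j\le\max I_k^0$.

Call $j>o_k$ a *local record* if $\bar y_{(i,j]}\ge a^{(k)}$ for all $o_k\le i<j$. Define two events:

- $X_k$: the set $I_k^1$ contains a local record.
- $Y_k$: the set $I_k^2$ contains a local record and $I_k^1$ does not.

The pairs $(X_k,Y_k)$ depend on disjoint sets of labels, so they are independent.

**Step 3: $\mathbb P(X_k)\le Ch/\ell$.** By Lemma A.1 applied backwards, with all means raised to $\mu_k$, a given $j\in I_k^1$ is a local record with probability at most $C(h+\sqrt{K/n})\le Ch$.

Suppose $t-1$ indices of $I_k^1$ follow such a record. Apply Lemma A.1 to the increments $a^{(k)}-y_l$, with all label means lowered to $\mu_k-4\ell$. It shows that none of these indices is a local record with conditional probability at most $C(\ell+t^{-1/2})$. Summing over the position of the last local record in $I_k^1$,
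$$\mathbb P(X_k)\le Ch\sum_{t\le C\ell^{-2}}(\ell+t^{-1/2})\le Ch/\ell.$$

**Step 4: $\mathbb P(Y_k)\ge ch/\ell$.** For $o_k<l\le j_k$, Hoeffding's lemma and $\mu_k-a^{(k)}\ge h/8$ give $\mathbb Ee^{h(a^{(k)}-y_l)}\le1$. By the maximal inequality for supermartingales,
$$\mathbb P\Big(\max_{o_k\le i\le j_k}\sum_{i<l\le j_k}(a^{(k)}-y_l)\le\frac1\ell\Big)\ge1-e^{-h/\ell}\ge\frac h{2\ell}. \tag{19}$$

For $j\in I_k^0\cup I_k^1\cup I_k^2$, put $U_j=\ell\sum_{j_k<l\le j}(y_l-a^{(k)})$. Then $|\mathbb EU_j|\le C_2$ for a constant $C_2$. Consider the event that the centered process $U_j-\mathbb EU_j$ is

- below $1$ throughout $I_k^0$,
- below $-C_2$ throughout $I_k^1$, and
- above $2C_2+1$ at the last index of $I_k^2$.

Its increments are independent and bounded by $\ell\to0$. Their total variance on each of the three sets lies in $[c,C]$. Along any subsequence on which these variances converge, the invariance principle gives a Brownian limit. For that limit, the three conditions define a non-empty open set of paths. The event therefore has probability at least $c$, uniformly in $k$ and in the conditioning.

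This event is independent of the one in (19). When both occur, $U_j<0$ on $I_k^1$, so that set has no local record. The first $j$ with $U_j>C_2+1$ lies in $I_k^2$ and is a local record. Hence $Y_k$ occurs.

**Step 5: conclusion.** Let $\mathcal B$ be the event that some $Y_k$ occurs and no $X_k$ does. If $K=1$, Step 4 gives $\mathbb P(\mathcal B)\ge ch/\ell\ge c/\log^2n$. If $K\ge2$, then $K\le2\ell/(h\log^2n)$, so $\sum_k\mathbb P(X_k)\le1/2$. Conditioning on the absence of all $X_k$ and using independence,
$$\mathbb P(\mathcal B)\ge\tfrac12\big(1-e^{-cKh/\ell}\big)\ge c/\log^2n.$$

By Hoeffding's inequality and (18), the following hold for all $k$ with probability at least $1-1/n$.

1. We have $\bar y_{(i,j_k]}\ge a^{(k)}$ for every $i\le o_k$. Each such average involves at least $cn/K$ labels with means at least $a^{(k)}+h/8$.
2. We have $\bar y_{(o_k,j]}<\mu_k+h/6$ whenever $p_j\in(\xi_k-2\ell,\xi_k-h]$. Each such average involves at least $cn/K$ labels of mean $\mu_k$.

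Suppose these properties and $\mathcal B$ hold. By the first property, a local record $j\in I_k^2$ has $A_j\ge a^{(k)}$. Thus $\widehat\rho>(\xi_k+h)a^{(k)}=3/2$.

In contrast, each $j\in I_k^1$ has $A_j<a^{(k)}$, so $p_jA_j<3/2$. Each index in the second property has
$$p_jA_j<(\xi_k-h)(\mu_k+h/6)\le3/2.$$
The posted price therefore lies outside the set in (17) and loses at least $\ell$. This happens with conditional probability at least $c/\log^2n$, and $\mathbb P(\mathcal G)\to1$. Hence $\mathcal L_n\ge c\ell/\log^2n$. ∎
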